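\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\title{Peer Effects without Substitutes:\\ Competitive Equilibrium in Thick Finite Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies matching with transfers and peer effects between finitely many firms and finitely many indivisible workers. Each firm has a fixed number of positions, skills are integers between $0$ and $K$, and output is a firm-specific concave function of total skill. Workers are not gross substitutes, and the core can be empty. I show that a competitive equilibrium nevertheless exists if the market is \emph{thick}: every interior skill level has at least six workers, and every firm has at least $1+2R$ positions, where $R$ is the ratio of the largest skill count to the smallest interior one. The condition does not involve the number of firms or of skill levels. Under it, indivisibility costs no output, equilibrium sorting is the same as with divisible workers, and the extreme convex equilibrium wage schedules have a closed form. The threshold $1+2R$ is sharp for the no-loss conclusion. For existence alone, it cannot be lowered to $4R/3$.

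\medskip
\noindent\textbf{Keywords:} matching, peer effects, indivisibility, complementarity, core, majorization.

\noindent\textbf{JEL:} C62, C78, D51, J31.
\end{abstract}

\section{Introduction}

Firms and schools come in finite numbers and recruit whole people. What each achieves depends on the average skill of the people it recruits. Do such markets have a competitive equilibrium? If they do, who works with whom, and at what wages?

Kolotilin and Wolitzky (2026), henceforth KW, answer these questions for a continuum of firms, each of which hires a continuum of workers. When output is concave in mean skill, they obtain a tight description. Workforces are feasible if they satisfy a majorization constraint, wages are convex, and the marginal value of skill is equal among firms whose workforces overlap.

With finitely many agents, even existence is in doubt. A firm that wants a middling workforce can hire two average workers, or a strong worker together with a weak one. Strong and weak workers are therefore complements, which violates the gross substitutes condition of Kelso and Crawford (1982). The core can be empty, even in arbitrarily large markets. Feasibility is also delicate: with unrestricted integer skills, deciding whether workers can be split into teams of equal strength is the strongly NP-complete 3-partition problem (Garey and Johnson, 1979).

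This paper shows that both obstacles disappear under a condition on the \emph{supply} of workers. Let skills take the values $0,\dots,K$, and let $R$ be the number of workers with the most common skill divided by the number with the rarest interior skill. Call the market thick if each interior skill is held by at least six workers and each firm has at least $1+2R$ positions. The main result is that every thick market with concave technologies has an exact competitive equilibrium, with one wage for each skill. Firms can differ arbitrarily in their fixed sizes and in their concave technologies. There can be any number of firms, and skill can be measured on an arbitrarily fine scale. If all skills are equally common, firms with three positions are large enough. If $R=10$, twenty-one positions suffice.

The result rests on a combinatorial theorem. In a thick market, every integer vector of workforce skill totals that satisfies the majorization constraint is attained by an assignment of whole workers. The proof passes a single unit of skill along chains of bilateral swaps, and shows by counting that a chain can be obstructed only by the majorization constraint itself.

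The continuum theory is thus an exact theory of thick finite markets. With concave technologies, indivisibility costs no output, and equilibrium assignments are characterized by the ranking of firms' marginal values. The highest and lowest skill premia among convex equilibrium wage schedules are given by a max--min formula in order statistics of marginal products, and finite versions of KW's comparative statics follow. Under a slightly stronger thickness condition, every equilibrium wage schedule is convex, whether or not technologies are concave.

Some condition of this kind is necessary. Just below the threshold $1+2R$, indivisibility can cost output and rule out convex wages. The core can be empty even when every firm has more than $4R/3$ positions.

\smallskip

\textbf{Related Literature.} The leading existence theorems for finite markets with transfers restrict preferences and apply to every supply. They cover gross substitutes (Kelso and Crawford, 1982; Gul and Stacchetti, 1999), substitutes and complements across two groups (Sun and Yang, 2006), and unimodular demand types (Danilov, Koshevoy, and Murota, 2001; Baldwin and Klemperer, 2019). No theorem of this form covers the present technologies, since they admit no equilibrium for some supplies. Bikhchandani and Mamer (1997) show that an equilibrium exists exactly when a linear relaxation has an integer solution, and my nonexistence example follows their logic. General complementarities have been handled with a continuum of agents (Azevedo, Weyl, and White, 2013; Che, Kim, and Kojima, 2019). Fahli and Galichon (2026), who survey models like KW's, observe that weak optimal transport does not by itself deliver stability with indivisibilities. As far as I know, Theorem~\ref{t:exist} is the first exact existence result for finite markets with these technologies and a general number of skills.

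An intermediate literature has a continuum of finite teams. Boerma, Tsyvinski, and Zimin (2025) solve such a model for a multiplicative technology. Puccetti, Wang, and Wang (2013) show that a density bounded away from zero can be split into equally strong teams of any large enough size. Mao, Wang, and Wang (2019) show that majorization characterizes team totals for uniform skills and teams of three or more. These results allow fractional numbers of teams, so they do not settle the finite problem.

Integer versions of the feasibility problem have been studied for equal skill counts. When all counts and firm sizes equal $k$, the feasible totals are the sums of $k$ permutations (Davies et al., 2011). Recognizing them is NP-complete for $k=2$ (Yu, Hoogeveen, and Lenstra, 2004). Raicu (2019) gives feasibility criteria for large $k$, and Guo, Hu, and Zhang (2026) state a majorization criterion for such sums. Hoory and Kotlar (2026) study equal totals with one worker per skill, a case not covered here. The contribution of Theorem~\ref{t:feas} is to allow unequal counts and unequal sizes, and to find the exact threshold that relates them. Its proof borrows the idea of blossoms from Edmonds (1965) and that of nested obstructions from Haxell (1995).

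\smallskip

Section~\ref{s:model} sets out the model. Section~\ref{s:exist} states the existence theorem, and Section~\ref{s:feas} the feasibility theorem behind it. Section~\ref{s:eq} describes wages and sorting. Section~\ref{s:thin} shows what fails in thin markets, and Section~\ref{s:disc} discusses extensions. Proofs are in Appendix~\ref{a:proofs}.

\section{Model}\label{s:model}

There is a finite set $I$ of firms, and there are $N$ workers. Firm $i$ has $n_i\ge1$ positions, where $\sum_i n_i=N$. Worker $w$ has skill $y(w)\in\{0,\dots,K\}$, with $K\ge1$, and $c_j\ge1$ workers have skill $j$. Skills $1,\dots,K-1$ are \emph{interior}.

An \emph{assignment} $M$ gives each worker $w$ an employer $M(w)$ so that firm $i$ has $n_i$ workers. The \emph{total} of firm $i$, denoted $s_i(M)$, is the sum of its workers' skills. A firm with total $t$ produces $v_i(t)$, where $v_i:\{0,\dots,Kn_i\}\to\R$. Technologies are \emph{concave} if each marginal product $\Delta_i(t)=v_i(t)-v_i(t-1)$ is nonincreasing in $t$. Utility is quasilinear and, as in KW, everyone must be matched.

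\begin{definition}
A \emph{competitive equilibrium} is an assignment $M$ and a wage schedule $q:\{0,\dots,K\}\to\R$ such that the skills of each firm $i$'s workers solve
\[
\max_{y_1,\dots,y_{n_i}\in\{0,\dots,K\}}\ v_i(y_1+\dots+y_{n_i})-q(y_1)-\dots-q(y_{n_i}).
\]
\end{definition}

Payoffs for the individual firms and workers are in the \emph{core} if they sum to the output of some assignment, and no firm $i$ and $n_i$ workers can produce more than their combined payoffs. Equilibrium payoffs are in the core. The \emph{skill premia} of $q$ are $\delta_j=q(j+1)-q(j)$, and $q$ is \emph{convex} if they are nondecreasing in $j$.

\begin{definition}
The market is \emph{thick} if, for all firms $i$, interior skills $j$, and skills $l$,
\[
c_j\ge 6\quad\text{and}\quad (n_i-1)\,c_j\ge 2c_l .
\]
It is \emph{strictly thick} if, for all such $i,j,l$, we have $c_j\ge8$ and $(n_i-1)(c_j-2)\ge2(c_l+1)$.
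\end{definition}

Both conditions are vacuous if $K=1$. Otherwise, let $\ul c$ be the smallest interior count, $\ol c$ the largest count, $R=\ol c/\ul c$, and $n=\min_i n_i$. Thickness says that $\ul c\ge6$ and $n\ge1+2R$.

The benchmark is the \emph{divisible market}. There, firm $i$ may hire any vector $x_i\in\R_+^{K+1}$ with $\sum_jx_{ij}=n_i$. Its total is $\sum_jjx_{ij}$, and $v_i$ is interpolated linearly between integers. A \emph{fractional assignment} is a profile $x$ with $\sum_ix_{ij}=c_j$ for all $j$. An equilibrium of the divisible market is a fractional assignment and a wage schedule at which each $x_i$ maximizes profit. With concave technologies, this is KW's mean-measurable model in which firm type $i$ has mass $n_i/N$ and produces $v_i(n_iz)/n_i$ from mean skill $z$.

\begin{remark}[Peer Effects and Complementarity]
If a student of ability $y$ obtains $\alpha_i(z)+\beta_i(z)y$ at a school $i$ with mean ability $z$, the value the school creates depends only on its total, so the model applies. To see the complementarity, take $K=2$ and a firm with three positions that strongly prefers a total of $3$. At wages $(0,1,2-\varepsilon)$ it hires skills $\{0,1,2\}$, and at wages $(0,1,2+\varepsilon)$ it hires $\{1,1,1\}$. A higher wage for skill $2$ eliminates its demand for skill $0$.
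\end{remark}

\begin{remark}[Thickness in Samples]
Suppose skills are drawn independently from a density on an interval with values in $[\ul g,\ol g]$, where $\ul g>0$, and are recorded on a grid of $K+1=o(N/\log N)$ equal cells. By the Chernoff and union bounds, all counts are within a factor $1+o(1)$ of their means with probability tending to one. So the market is strictly thick with probability tending to one if $n>1+2\ol g/\ul g$. Firms need not grow with the market.
\end{remark}

\section{Existence and Welfare Theorems}\label{s:exist}

Given an assignment $M$, call $r_i$ a \emph{marginal value} of firm $i$ if $t=s_i(M)$ maximizes $v_i(t)-r_it$.

\begin{theorem}\label{t:exist}
Suppose that the market is thick and technologies are concave. Then a competitive equilibrium exists. Moreover, the following are equivalent for any assignment $M$:
\begin{enumerate}
\item $M$ is part of a competitive equilibrium.
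\item $M$ maximizes total output among assignments.
\item $M$ maximizes total output among fractional assignments.
\item There are marginal values $(r_i)$ such that $r_i\ge r_k$ whenever some worker at firm $i$ is strictly more skilled than some worker at firm $k$.
\end{enumerate}
Every such $M$ is supported by a convex wage schedule.
\end{theorem}

Part 3 says that nothing is gained by splitting workers across firms. Part 4 is the finite counterpart of the characterization in KW's Theorem 4. Firms whose skill ranges overlap in more than a point have the same marginal value of skill, and a firm with a strictly higher marginal value hires from weakly higher in the skill distribution. No ordering of firms by productivity is assumed.

The substance of the theorem is that part 2 implies part 4. Suppose firm $i$ values skill less than firm $k$ but has a better worker. With divisible workers, the two firms would exchange a small amount of labor. With whole workers, every exchange between them may move many units of skill and lower output. The proof shows that exactly one unit can be moved with the help of other firms, whose totals do not change.

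\section{Feasible Workforces}\label{s:feas}

Let $L(k)$ be the total skill of the $k$ least skilled workers. For $J\subseteq I$, write $n_J=\sum_{i\in J}n_i$ and $s_J=\sum_{i\in J}s_i$. The totals of any assignment, fractional or not, satisfy the majorization constraint
\begin{equation}\tag{F}\label{F}
s_J\ge L(n_J)\quad\text{for all }J\subseteq I,\quad\text{with equality for }J=I.
\end{equation}

\begin{theorem}\label{t:feas}
In a thick market, an integer vector $s$ equals $s(M)$ for some assignment $M$ if and only if it satisfies \eqref{F}.
\end{theorem}

To see the idea, suppose that firm $A$ has one unit of skill too many. It can swap a worker of skill $j+1$ for another firm's worker of skill $j$. That firm now has the extra unit, and can pass it on by swapping a \emph{different} worker. Say that level $j$ is reached if such a chain can arrive at the workers of skill $j$. If the reached levels form an initial interval, the reached firms employ the least skilled workers in the market. Then \eqref{F} binds, and no reassignment could send the unit further.

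The danger is a \emph{wall}: a level $j$ that is reached although $j-1$ is not. A firm with a worker at a wall can be reached only through that worker, since otherwise it could use her to continue the chain. In the simplest case there is one wall, and the other workers of these firms all sit at the two unreached levels that cap the reached ranges. This requires $(n-1)c_j\le2\ol c$, which explains the threshold.

The difficulty is that such a firm may also have workers at levels that are reached only by chains through the firm itself. The proof deletes firms of this kind one at a time, as long as each deletion creates a new wall, and then applies the count to all walls together. Each additional wall removes at most three workers from the count, which explains the requirement $\ul c\ge6$.

\section{Wages and Sorting}\label{s:eq}

\subsection{Equivalence with the Divisible Market}

The relation between the two markets does not depend on concavity.

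\begin{theorem}\label{t:equiv}
For arbitrary technologies, the following hold:
\begin{enumerate}
\item If the market is thick and $(x,q)$ is an equilibrium of the divisible market with integer totals, then there is a competitive equilibrium $(M,q)$ with the same totals.
\item If the market is strictly thick, then every competitive equilibrium has convex wages and is an equilibrium of the divisible market.
\end{enumerate}
\end{theorem}

Convexity is immediate with divisible workers, because any worker can be replaced by a mix of adjacent skills. A finite firm may be unable to make that replacement. Part 2 holds because, by Theorem~\ref{t:feas}, firms can make it collectively.

Thickness is needed only where workforces mix. Given an equilibrium $(x,q)$ of the divisible market, a \emph{segment} is a maximal interval of skills $[a,b]$ on which $q$ is affine. Call it thick if $c_j\ge6$ and $(n_i-1)c_j\ge2c_l$ for all $a<j<b$, all $a\le l\le b$, and all firms $i$ whose mean skill lies in $(a,b)$.

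\begin{corollary}\label{c:local}
If $(x,q)$ is an equilibrium of the divisible market with integer totals and all its segments are thick, then there is a competitive equilibrium $(M,q)$ with the same totals.
\end{corollary}

Thus counts may vary widely across segments, and no restriction applies to a segment with only two skills.

\subsection{Equilibrium Wages}

Let $G_j$ be the number of workers with skill above $j$. For $0\le a\le b\le K-1$, think of the skill steps $a,\dots,b$ as a single good, in supply $S=G_a+\dots+G_b$. Firms' bids for this good are the marginal products
\[
\Delta_i(t),\qquad i\in I,\quad an_i<t\le(b+1)n_i .
\]
Let $\rho^+(a,b)$ be the $S$th highest bid and $\rho^-(a,b)$ the $(S+1)$st highest, counting multiplicity. These are the highest and lowest prices that clear the market for this good.

\begin{theorem}\label{t:wage}
Suppose that the market is thick and technologies are concave. Among convex equilibrium wage schedules, one has the highest premia $\delta^+$ at all skills and one has the lowest premia $\delta^-$, and
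\[
\delta_j^{\pm}=\max_{0\le a\le j}\ \min_{j\le b\le K-1}\ \rho^{\pm}(a,b).
\]
If the market is strictly thick, the premia of every equilibrium lie between $\delta^-$ and $\delta^+$.
\end{theorem}

Each skill step has a market of its own, and adjacent markets merge when their prices would otherwise decrease with skill. The max--min form is that of isotonic regression (Barlow et al., 1972). KW obtain an ironing formula for convex-loss technologies, whereas here the concave technologies are arbitrary.

\subsection{Comparative Statics}

The next result gives finite versions of KW's Theorems 7 and 6. The proof of its second part adapts theirs.

\begin{corollary}\label{c:cs}
Compare two thick markets with the same firm sizes and with concave technologies, marking the second by hats.
\begin{enumerate}
\item If $\hat G_j\ge G_j$ for all $j$ and $\hat\Delta_i\le\Delta_i$ for all $i$, then $\hat\delta^+\le\delta^+$ and $\hat\delta^-\le\delta^-$.
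\item Suppose that the workers are the same, firms $1,\dots,m$ have equal size, and $\Delta_i(t)$ and $\hat\Delta_i(t)$ are strictly increasing in $i$. Suppose also that, for all $i<k$ and $t<t'$,
\begin{equation}\label{e:mrs}
\Delta_k(t')\ge\Delta_i(t)\ \Longrightarrow\ \hat\Delta_k(t')>\hat\Delta_i(t).
\end{equation}
Then any equilibrium totals $s$ and $\hat s$ are nondecreasing in $i$, and $\hat s$ is a mean-preserving spread of $s$.
\end{enumerate}
\end{corollary}

A better supply of skill lowers the extreme premia throughout the distribution. Stronger complementarity between firms and workers, relative to decreasing returns, makes workforces more unequal.

\section{Thin Markets}\label{s:thin}

\begin{theorem}\label{t:thin}
Fix $n\ge3$ and $\varepsilon>0$. There are markets with concave technologies, $n$ positions at every firm, and arbitrarily many workers of every skill, of each of the following kinds:
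\begin{enumerate}
\item $n>1+2R-\varepsilon$, but some integer solution of \eqref{F} is unattainable, indivisibility strictly lowers maximal output, and no equilibrium has convex wages.
\item $n>4R/3$, but the core is empty, so no competitive equilibrium exists.
\end{enumerate}
\end{theorem}

Both examples turn on parity. In the first, every firm wants an odd total and workers of odd skill are too few. In the second, at the only wages that could clear the market in the relevant sense, workers of one skill are demanded in pairs, and their number is odd. The failures occur in arbitrarily large markets, so market size is no substitute for thickness.

\section{Discussion}\label{s:disc}

\textbf{Real-Valued Skills.} Exact existence is proved only for skills on a grid. Suppose instead that skills lie in $[0,1]$ and output per worker is a concave $\lambda$-Lipschitz function of mean skill. Rounding skills to multiples of $1/K$ changes any workforce's output per worker by at most $\lambda/(2K)$. If the rounded market is thick, its equilibrium therefore leaves every firm within $\lambda/K$ per worker of its maximal profit.

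\textbf{Constants and Computation.} I do not know whether six workers per skill are needed, nor where between $4/3$ and $2$ the best coefficient on $R$ lies for existence alone. The wages in Theorem~\ref{t:wage} can be computed in polynomial time, but the proof of Theorem~\ref{t:feas} does not give a polynomial-time construction of the assignment.

\textbf{Richer Heterogeneity.} The results allow unemployment, represented by an additional firm that meets the size condition. They do not cover idiosyncratic tastes for employers, multidimensional skill, or endogenous firm size. It is open whether conditions on supply can replace conditions on preferences in those settings.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Azevedo, E., G. Weyl, and A. White (2013): ``Walrasian Equilibrium in Large, Quasilinear Markets,'' \emph{Theoretical Economics}, 8, 281--290.
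\item Baldwin, E., and P. Klemperer (2019): ``Understanding Preferences: `Demand Types', and the Existence of Equilibrium with Indivisibilities,'' \emph{Econometrica}, 87, 867--932.
\item Barlow, R., D. Bartholomew, J. Bremner, and H. Brunk (1972): \emph{Statistical Inference under Order Restrictions}, Wiley.
\item Bikhchandani, S., and J. Mamer (1997): ``Competitive Equilibrium in an Exchange Economy with Indivisibilities,'' \emph{Journal of Economic Theory}, 74, 385--413.
\item Boerma, J., A. Tsyvinski, and A. Zimin (2025): ``Sorting with Teams,'' \emph{Journal of Political Economy}, 133; arXiv:2109.02730.
\item Che, Y.-K., J. Kim, and F. Kojima (2019): ``Stable Matching in Large Economies,'' \emph{Econometrica}, 87, 65--110.
\item Danilov, V., G. Koshevoy, and K. Murota (2001): ``Discrete Convexity and Equilibria in Economies with Indivisible Goods and Money,'' \emph{Mathematical Social Sciences}, 41, 251--273.
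\item Davies, J., G. Katsirelos, N. Narodytska, and T. Walsh (2011): ``Complexity of and Algorithms for Borda Manipulation,'' arXiv:1105.5667.
\item Edmonds, J. (1965): ``Paths, Trees, and Flowers,'' \emph{Canadian Journal of Mathematics}, 17, 449--467.
\item Fahli, A., and A. Galichon (2026): ``Optimal Transport in Economics,'' arXiv:2609.06277.
\item Garey, M., and D. Johnson (1979): \emph{Computers and Intractability}, Freeman.
\item Gul, F., and E. Stacchetti (1999): ``Walrasian Equilibrium with Gross Substitutes,'' \emph{Journal of Economic Theory}, 87, 95--124.
\item Guo, Q., Y. Hu, and R. Zhang (2026): ``The Geometry of Coalition Power: Majorization, Lattices, and Displacement in Multiwinner Elections,'' arXiv:2601.16723.
\item Haxell, P. (1995): ``A Condition for Matchability in Hypergraphs,'' \emph{Graphs and Combinatorics}, 11, 245--248.
\item Hoory, S., and D. Kotlar (2026): ``Solvable and Unsolvable Instances of the Equal Sum Partition Problem,'' arXiv:2605.06071.
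\item Kelso, A., and V. Crawford (1982): ``Job Matching, Coalition Formation, and Gross Substitutes,'' \emph{Econometrica}, 50, 1483--1504.
\item Kolotilin, A., and A. Wolitzky (2026): ``Competitive Many-to-One Matching: Sorting vs.\ Equality,'' arXiv:2605.30879.
\item Mao, T., B. Wang, and R. Wang (2019): ``Sums of Standard Uniform Random Variables,'' \emph{Journal of Applied Probability}, 56, 918--936.
\item Puccetti, G., B. Wang, and R. Wang (2013): ``Complete Mixability and Asymptotic Equivalence of Worst-Possible VaR and ES Estimates,'' \emph{Insurance: Mathematics and Economics}, 53, 821--828.
\item Raicu, C. (2019): ``Feasibility Criteria for High-Multiplicity Partitioning Problems,'' arXiv:1909.02155.
\item Sun, N., and Z. Yang (2006): ``Equilibria and Indivisibilities: Gross Substitutes and Complements,'' \emph{Econometrica}, 74, 1385--1402.
\item Yu, W., H. Hoogeveen, and J. K. Lenstra (2004): ``Minimizing Makespan in a Two-Machine Flow Shop with Delays and Unit-Time Operations Is NP-Hard,'' \emph{Journal of Scheduling}, 7, 333--348.
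\end{list}}

\appendix
\section{Proofs}\label{a:proofs}

\subsection{Moving One Unit of Skill}

A set of firms $J$ is a \emph{bottom set} of $M$ if no worker employed in $J$ is strictly more skilled than a worker employed outside $J$. Equivalently, $s_J(M)=L(n_J)$. A union of bottom sets is a bottom set. Let $e_i$ be the unit vector of firm $i$. This subsection and the proof of Theorem~\ref{t:feas} allow $c_0$ or $c_K$ to be zero.

\begin{lemma}\label{l:transfer}
In a thick market, for every assignment $M$ and firm $A$, there is a bottom set $J\ni A$ of $M$ such that, for every $C\in J$, some assignment has totals $s(M)-e_A+e_C$.
\end{lemma}

\begin{proof}
\emph{Step 1: The starting point.} Let $\mathcal P$ be the set of pairs $(M',A')$ with $s(M')-e_{A'}=s(M)-e_A$. Suppose the lemma holds for some $(M',A')\in\mathcal P$ with the set $J$. Then
\[
L(n_J)\le s_J(M)=L(n_J)-1+\mathbf 1\{A\in J\},
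\]
so $A\in J$ and $J$ is a bottom set of $M$. Hence the lemma holds for $(M,A)$. We may therefore assume that, among all pairs in $\mathcal P$, the pair $(M,A)$ maximizes the highest skill employed by the distinguished firm.

\smallskip
\emph{Step 2: Swap graphs.} A \emph{designation} is a set $D$ of workers with distinct positive skills. It defines a directed multigraph $\Gamma(D)$ whose vertices are the firms and the levels $0,\dots,K$. Each worker $w$ contributes one arc:
\[
M(w)\to y(w)-1\quad\text{if }w\in D,\qquad\qquad y(w)\to M(w)\quad\text{if }w\notin D.
\]
Each level has at most one incoming arc, and level $K$ has none. A \emph{path} always starts at $A$ and repeats no vertex. A path ending at a firm $B\ne A$ thus uses the arc of exactly one worker of $B$, who is not designated, and this arc comes last.

Consider a path ending at a firm $C$. At each level $j$ on the path, swap the employers of the two workers whose arcs meet there. The preceding firm gives up skill $j+1$ and receives skill $j$. All the workers involved are distinct, so the resulting assignment has totals $s(M)-e_A+e_C$. In it, $C$ keeps all its designated workers.

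For a set of firms $X$ not containing $A$, let $V(D,X)$ be the set of vertices reached by paths in $\Gamma(D)$ that avoid $X$. For such a set $V$, a \emph{wall} is a level $j\ge1$ with $j\in V$ and $j-1\notin V$. A \emph{ceiling} is a level $h\notin V$ with $h=0$ or $h-1\in V$. Since $K\notin V$, walls are interior levels, and there is exactly one more ceiling than there are walls.

\smallskip
\emph{Step 3: Towers.} Consider distinct firms $B_1,\dots,B_\tau$ other than $A$, and vertex sets $V_0,\dots,V_\tau$. Write $X_k=\{B_1,\dots,B_k\}$, with $X_0=\emptyset$. These data form a \emph{tower} of height $\tau$ if:
\begin{itemize}
\item[(T1)] Some designation $D$ has $V(D,X_k)=V_k$ for all $k\le\tau$.
\item[(T2)] For each $k\le\tau$, any designation $D'$ with $V(D',X_g)\supseteq V_g$ for all $g\le k$ has $V(D',X_k)=V_k$.
\item[(T3)] For each $1\le k\le\tau$, firm $B_k$ has a worker at a wall of $V_{k-1}$, and the walls of $V_{k-1}$ are a proper subset of the walls of $V_k$.
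\end{itemize}

\begin{claim}\label{cl:entry}
Suppose (T1) holds with designation $D$, and (T2) holds. Let $w$ be a worker of a firm $B\in V_k$, with $y(w)\ge1$ and $y(w)-1\notin V_k$. Then every path to $B$ in $\Gamma(D)$ that avoids $X_k$ ends with the arc of $w$. In particular, $B\ne A$ and $y(w)$ is a wall of $V_k$.
\end{claim}

\begin{proof}
We have $w\notin D$, since otherwise $y(w)-1\in V_k$. Suppose a path $P$ to $B$ avoids $X_k$ and does not use the arc of $w$. This includes the trivial path if $B=A$. Form $D'$ by adding $w$ to $D$ and removing the designated worker $w'$ of the same skill, if there is one.

The only arcs lost are the old arc of $w$, which enters $B$, and the old arc of $w'$, which enters $y(w)-1$. The path $P$ uses neither, because $y(w)-1\notin V_k$. So in $\Gamma(D')$, both $B$ and $y(w)-1$ are reached while avoiding $X_k$, the latter by $P$ and the new arc of $w$. For $g\le k$, any path of $\Gamma(D)$ that avoids $X_g$ can now be repaired by rerouting it up to the head of its last lost arc. Hence $V(D',X_g)\supseteq V_g$ for all $g\le k$, while $y(w)-1\in V(D',X_k)\setminus V_k$. This contradicts (T2).
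\end{proof}

Fix a set $V_0$ that is maximal under inclusion among the sets $V(D,\emptyset)$. It forms a tower of height zero.

\smallskip
\emph{Step 4: $V_0$ has no wall.} Suppose it has one. By (T3), heights are bounded, so there is a tower of maximal height $\tau$ that starts with $V_0$. Let $D$ be as in (T1). Write $V=V_\tau$ and $X=X_\tau$, and let $\omega$ be the number of walls of $V$. By (T3), $\tau\le\omega-1$.

At least $\ul c\,\omega$ workers are at walls of $V$. We discard two groups of them.

First, at most $\omega-1$ are designated. Each level has at most one designated worker, and a wall of $V_0$ has none. Indeed, if $u\in D$ were at a wall of $V_0$, then $M(u)\notin V_0$. Removing $u$ from $D$ would then preserve every path and make $M(u)$ reachable, contradicting the maximality of $V_0$.

Second, at most $\tau$ are undesignated workers of firms in $X$. Indeed, $B_k$ has a worker $u$ at a wall of $V_{k-1}$. Suppose it also had an undesignated worker $w\ne u$ with $y(w)\in V\subseteq V_k$. A path to $y(w)$ avoiding $X_k$, followed by the arc of $w$, would be a path to $B_k$ avoiding $X_{k-1}$ that does not end with the arc of $u$. This contradicts Claim~\ref{cl:entry}.

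At least $\ul c\,\omega-2(\omega-1)$ workers remain. Their employers belong to $V$; call these \emph{wall firms}. If $u_B$ is a remaining worker of the wall firm $B$, then by Claim~\ref{cl:entry}, $B\ne A$ and every path to $B$ avoiding $X$ ends with the arc of $u_B$. The same cannot hold for a second worker of $B$. By Claim~\ref{cl:entry} again, each other worker $w$ of $B$ has $y(w)=0$ or $y(w)-1\in V$. Thus:
\begin{equation}\label{e:others}
\text{each worker $w\ne u_B$ of $B$ is at a ceiling of $V$, or at a level in $V$ that is not a wall.}
\end{equation}
In particular, there are at least $\ul c\,\omega-2(\omega-1)$ wall firms.

Fix a directed tree in $\Gamma(D)$ with root $A$ and vertex set $V$. Let $T(B)$ consist of $B$ and its descendants. The parent of a wall firm $B$ is the wall $y(u_B)$. Call a wall firm \emph{inner} if $T(B)$ contains a wall, and \emph{outer} otherwise.

Map each inner firm $B$ to a wall in $T(B)$ of least depth. This map is injective: going up the tree from that wall, $B$ is the last vertex before the next wall. It misses any wall of least depth in the whole tree. So there are at most $\omega-1$ inner firms. Using $\ul c\ge6$, the number of outer firms is at least
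\begin{equation}\label{e:outer}
\ul c\,\omega-3(\omega-1)\ \ge\ \tfrac12\,\ul c\,(\omega+1).
\end{equation}
If $B$ is outer, then $T(B)$ contains no other wall firm, since it would contain that firm's parent. Hence the sets $T(B)$ of outer firms are disjoint. Call an outer firm $B$ \emph{exceptional} if it has a worker $w\ne u_B$ with $y(w)\in V$.

\begin{claim}\label{cl:ceiling}
For every exceptional firm $B$, there is a ceiling $h$ of $V$ such that $h-1\in T(B)$ and no other wall firm has a worker of skill $h$.
\end{claim}

\begin{proof}
Let $X'=X\cup\{B\}$. Consider the designations $D'$ with $V(D',X_k)\supseteq V_k$ for all $k\le\tau$ and $V(D',X')\supseteq V\setminus T(B)$. The designation $D$ is one of them. Choose one for which $V'=V(D',X')$ is maximal, and append $B_{\tau+1}=B$ and $V_{\tau+1}=V'$ to the tower.

The longer sequence satisfies (T1) with $D'$, by (T2) for the original tower. It satisfies (T2) by the maximality of $V'$. Also, $V\setminus T(B)\subseteq V'\subseteq V$. Since $T(B)$ contains no wall, every wall of $V$ is a wall of $V'$. If $V'$ had any further wall, the longer sequence would satisfy (T3), contradicting the maximality of $\tau$. So $V$ and $V'$ have the same walls.

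Let $w\ne u_B$ be a worker of $B$ with $l=y(w)\in V$. We show that $l\notin V'$. Suppose $l\in V'$. If $w\notin D'$, then $\Gamma(D')$ has a path to $B$ that avoids $X$ and ends with the arc of $w$. This contradicts Claim~\ref{cl:entry}, applied to $D'$, $k=\tau$, and the worker $u_B$. If $w\in D'$, then the only arc into $l-1$ leaves $B$, so $l-1\notin V'$. Then $l$ is a wall of $V'$ and hence of $V$, contradicting \eqref{e:others}.

Let $h$ be the lowest level above $l$ that is not in $V$. It is a ceiling of $V$. None of the levels $l+1,\dots,h-1$ is a wall of $V$, so none is a wall of $V'$. As $l\notin V'$, it follows inductively that $h-1\notin V'$. Therefore $h-1\in V\setminus V'\subseteq T(B)$.

Every other wall firm lies in $V\setminus T(B)\subseteq V'$. If one of them had a worker of skill $h$, Claim~\ref{cl:entry} for the longer sequence would make $h$ a wall of $V'$. This is impossible because $h\notin V$.
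\end{proof}

Let $\beta$ be the number of exceptional firms. Their ceilings in Claim~\ref{cl:ceiling} are distinct, because the sets $T(B)$ are disjoint. By \eqref{e:others}, each outer firm that is not exceptional has at least $n-1$ workers at ceilings, all of them at the other $\omega+1-\beta$ ceilings. By \eqref{e:outer} and thickness, the number of these workers is at least
\[
(n-1)\Bigl(\tfrac12\,\ul c\,(\omega+1)-\beta\Bigr)\ \ge\ \ol c\,(\omega+1-\beta)+(n-1)\bigl(\tfrac12\,\ul c-1\bigr)\beta .
\]
Those ceilings hold at most $\ol c\,(\omega+1-\beta)$ workers. Hence $\beta=0$, and \emph{every} worker at a ceiling of $V$ is employed by a wall firm.

Now let $h-1$ be the highest level in $V$, so that $h$ is a ceiling. The arc into $h-1$ belongs to a designated worker of skill $h$ at some firm $C\in V$. Swapping along a path to $C$ gives a pair $(M',C)\in\mathcal P$ in which $C$ still employs this worker. By Step 1, $A$ has a worker of some skill $a\ge h$. Claim~\ref{cl:entry} gives $a-1\in V$, so $a=h$. Thus $A$ has a worker at a ceiling but is not a wall firm, a contradiction.

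\smallskip
\emph{Step 5: Conclusion.} By Step 4, the levels in $V_0=V(D,\emptyset)$ are exactly those below some $h\ge0$. Let $J$ be the set of firms in $V_0$. Every worker $w$ of skill below $h$ is employed in $J$. If $w\notin D$, her arc leads from a reached level to her firm. If $w\in D$, her arc is the only one into the reached level $y(w)-1$. No worker of skill above $h$ is employed in $J$, since by Claim~\ref{cl:entry} her skill would be a wall. So $J$ is a bottom set containing $A$, and Step 2 gives the required assignment for each $C\in J$.
\end{proof}

\subsection{Feasibility and Existence}

\begin{proof}[Proof of Theorem~\ref{t:feas}]
Necessity is clear. Given an integer solution $s$ of \eqref{F}, choose $M$ to minimize $\sum_i|s_i(M)-s_i|$. Suppose $s(M)\ne s$. Since the sums agree, some firm $A$ has $s_A(M)>s_A$. For each such $A$, the set given by Lemma~\ref{l:transfer} contains no firm $C$ with $s_C(M)<s_C$, by the choice of $M$. The union $J$ of these sets is a bottom set, so $s_J<s_J(M)=L(n_J)$. This contradicts \eqref{F}.
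\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exist}]
Part 1 implies part 2, because the total wage bill is the same in all assignments. Part 3 trivially implies part 2.

\emph{Part 2 implies part 4.} Write $s=s(M)$. Set $\Delta_i(0)=\Lambda$ and $\Delta_i(Kn_i+1)=-\Lambda$, where $\Lambda$ exceeds every marginal product in absolute value. Write $A\succeq C$ if every bottom set containing $A$ contains $C$. This relation is reflexive and transitive, and it holds whenever some worker at $A$ is strictly more skilled than some worker at $C$. If $A\succeq C$, then
\[
\Delta_C(s_C+1)\le\Delta_A(s_A).
\]
For $A=C$ this is concavity. For $A\ne C$, Lemma~\ref{l:transfer} gives an assignment with totals $s-e_A+e_C$, which cannot produce more than $M$. Define $r_A=\max\{\Delta_C(s_C+1):A\succeq C\}$. Then $\Delta_A(s_A+1)\le r_A\le\Delta_A(s_A)$, so $r_A$ is a marginal value. By transitivity, $A\succeq C$ implies $r_A\ge r_C$.

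\emph{Part 4 implies parts 1 and 3.} Let $q(0)=0$ and
\[
\delta_j=\max\{r_k:\ k\text{ employs a worker of skill at most }j\}.
\]
This $q$ is convex. If firm $i$ employs a worker of skill $y$, then $\delta_j\ge r_i$ for $j\ge y$ by definition, and $\delta_j\le r_i$ for $j<y$ by part 4. Hence $y$ minimizes $q(j)-r_ij$ over $j$. The profit of firm $i$ from a fractional workforce $x_i$ with total $t$ is
\[
\bigl(v_i(t)-r_it\bigr)-\sum_jx_{ij}\bigl(q(j)-r_ij\bigr).
\]
Its workforce under $M$ maximizes the first term and minimizes the sum. So $(M,q)$ is an equilibrium of both the finite and the divisible market, which gives parts 1 and 3.

Finally, there are finitely many assignments, so one of them satisfies part 2.
\end{proof}

\subsection{Wages and Sorting}

Under a convex schedule with $q(0)=0$, Jensen's inequality shows that a cheapest workforce with a given total uses at most two adjacent skills. If the total is an integer, this workforce consists of whole workers. So the least cost of an integer total $t$ for firm $i$ is
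\begin{equation}\label{e:cost}
\sum_{u=1}^{t}\delta_{\lceil u/n_i\rceil-1}
\end{equation}
in both markets, and in the divisible market the least cost is linear between integers. A cost-minimizing firm never hires strictly on both sides of a \emph{kink}, meaning a skill $j$ with $\delta_{j-1}<\delta_j$. Moving two such hires one step toward each other would lower its cost.

\begin{proof}[Proof of Theorem~\ref{t:equiv}]
\emph{Part 1.} By Theorem~\ref{t:feas}, some assignment $M$ has the same totals as $x$. Total output and the total wage bill are the same under $M$ and $x$, so total profit is too. No firm earns more under $M$ than under $x$. Hence each earns exactly its maximal profit.

\emph{Part 2.} Let $(M,q)$ be an equilibrium and $j$ an interior skill. Replace two workers of skill $j$ by one of skill $j-1$ and one of skill $j+1$. The new market is thick. The change does not raise any $L(k)$ and preserves $L(N)$, so $s(M)$ still satisfies \eqref{F}. By Theorem~\ref{t:feas}, some assignment $M'$ of the new workers has totals $s(M)$. At wages $q$, each firm's workforce under $M'$ costs at least as much as its workforce under $M$. Summing over firms gives $q(j-1)+q(j+1)\ge2q(j)$.

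So $q$ is convex. By \eqref{e:cost}, a firm's best profit at a given total is the same in the two markets at integers, and is linear between integers in the divisible market. Thus any competitive equilibrium with convex wages is an equilibrium of the divisible market. This last step does not use thickness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:local}]
The schedule $q$ is convex, since every interior skill is hired and could be replaced by an equal mix of its neighbors. Let $0=k_0<\dots<k_r=K$ be the endpoints of the segments. Group firms according to whether their mean skill lies in $\{k_0\},(k_0,k_1),\{k_1\},\dots,\{k_r\}$. No firm hires on both sides of a kink, so each group hires only in the closure of its set.

The groups therefore take consecutive blocks of the workers ordered by skill, and these blocks have integer sizes. So each group hires a whole number of workers of each skill. The group for $(k_{g-1},k_g)$ hires all $c_j$ workers of each skill in that open interval, and at most $c_j$ at each endpoint. It forms a thick market, and Theorem~\ref{t:feas} realizes its totals with whole workers. The groups that hire a single skill already have whole workers. The argument for part 1 of Theorem~\ref{t:equiv} completes the proof.
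\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:wage}]
Let $\Phi(q)$ be the sum of firms' maximal profits and the total wage bill. The output of any assignment $M$ is at most $\Phi(q)$, with equality exactly when $(M,q)$ is an equilibrium. By Theorem~\ref{t:exist}, a convex $q$ is therefore an equilibrium schedule if and only if it minimizes $\Phi$ among convex schedules.

Normalize $q(0)=0$. By \eqref{e:cost} and concavity, the net gain from a firm's $t$th unit of skill is nonincreasing in $t$, so the firm collects exactly the positive gains. Hence
\[
\Phi(q)=\sum_iv_i(0)+\sum_{j=0}^{K-1}\varphi_j(\delta_j),\qquad
\varphi_j(r)=rG_j+\sum_i\sum_{t=jn_i+1}^{(j+1)n_i}\max\{\Delta_i(t)-r,0\}.
\]
Each $\varphi_j$ is convex and piecewise linear, and it is coercive because $0<G_j<N$. The minimizers of $\varphi_{ab}=\varphi_a+\dots+\varphi_b$ form the interval $[\rho^-(a,b),\rho^+(a,b)]$. Since $\Phi$ is separable, its nondecreasing minimizers $\delta$ form a compact set that is closed under coordinatewise maxima and minima. So there are a largest and a smallest.

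Let $\delta$ be the largest. Fix $j$, let $r=\delta_j$, and let $[a^*,b^*]$ be the set of indices at which $\delta$ equals $r$.

For any $b\ge j$, slightly lowering $\delta_{a^*},\dots,\delta_b$ preserves monotonicity. So the left derivatives of the $\varphi_l$ at these premia have a nonpositive sum. These premia are at least $r$, so by convexity $\varphi_{a^*b}$ has a nonpositive left derivative at $r$. Thus $\rho^+(a^*,b)\ge r$.

For any $a\le j$, slightly raising $\delta_a,\dots,\delta_{b^*}$ preserves monotonicity and strictly raises $\Phi$. By piecewise linearity, the right derivatives have a positive sum. These premia are at most $r$, so $\varphi_{ab^*}$ has a positive right derivative at $r$. Thus $\rho^+(a,b^*)\le r$.

Together these give $r=\max_{a\le j}\min_{b\ge j}\rho^+(a,b)$. For the smallest minimizer, the first derivative is negative and the second is nonnegative, which gives the same formula with $\rho^-$. The last statement follows from part 2 of Theorem~\ref{t:equiv}.
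\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:cs}]
\emph{Part 1.} A larger supply and lower bids reduce each $\rho^\pm(a,b)$. Apply Theorem~\ref{t:wage}.

\emph{Part 2.} Totals are nondecreasing in $i$, since otherwise two firms could exchange workforces and raise output. It remains to show that $\hat s_1+\dots+\hat s_l\le s_1+\dots+s_l$ for all $l$. Suppose not, and let $i,\dots,k-1$ be a maximal run of indices $l$ at which this fails. Then $s_i<\hat s_i\le\hat s_k<s_k$. Set $t=\hat s_i$ and $t'=\hat s_k+1$, so that $s_i<t<t'\le s_k$.

Support both assignments by convex wages, so that the marginal cost of skill in \eqref{e:cost} is nondecreasing and common to all firms. In the first market, firm $i$ stops short of its $t$th unit and firm $k$ buys its $t'$th. Hence $\Delta_k(t')\ge\Delta_i(t)$, and \eqref{e:mrs} gives $\hat\Delta_k(t')>\hat\Delta_i(t)$. In the second market, firm $i$ buys its $t$th unit and firm $k$ stops short of its $t'$th. So unit $t'$ costs strictly more than unit $t$ there, and there is a kink $j$ with $\hat s_i\le jn\le\hat s_k$.

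Choose $l\in\{i,\dots,k-1\}$ with $\hat s_l\le jn\le\hat s_{l+1}$. Firms $1,\dots,l$ then hire only skills at most $j$, and the others hire only skills at least $j$. Hence $\hat s_1+\dots+\hat s_l=L(ln)\le s_1+\dots+s_l$, a contradiction.
\end{proof}

\subsection{Thin Markets}

\begin{proof}[Proof of Theorem~\ref{t:thin}]
In both parts, $p$ is a large integer. The technologies can be made increasing by adding a common linear term, which changes nothing.

\emph{Part 1.} Take $K=2$ and $2p$ firms, with $c_1=2p-2$ and $c_0=c_2=p(n-1)+1$. Then $R\to(n-1)/2$ as $p\to\infty$. If $n$ is odd, let $s_i=n$ for all firms. If $n$ is even, let $s_i=n-1$ for half of the firms and $s_i=n+1$ for the rest. Let $v_i(t)=-|t-s_i|$.

With $\theta=c_1/(2p)$, the workforces
\[
x_i=\Bigl(\tfrac12(2n-s_i-\theta),\ \theta,\ \tfrac12(s_i-\theta)\Bigr)
\]
form a fractional assignment with totals $s$ and output zero. So $s$ satisfies \eqref{F}. Every $s_i$ is odd, so attaining $s$ with whole workers would require $2p>c_1$ workers of skill $1$. Hence every assignment has negative output. An equilibrium with convex wages would be an equilibrium of the divisible market, by the last step in the proof of Theorem~\ref{t:equiv}, and would therefore have output zero.

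\emph{Part 2.} Take $K=3$ and $a=\lfloor n/2\rfloor$. There are $3p+1$ \emph{rigid} firms with $v(t)=-5|t-3a-1|$, one \emph{flexible} firm with $v(t)=2(t-3a)-5\operatorname{dist}(t,[3a,3a+1])$, and one \emph{indifferent} firm with $v=0$. The counts are
\[
c_0=3(p+1)(n-1-a)+2,\qquad c_1=c_2=2p+1,\qquad c_3=(p+1)(3a-1).
\]
They sum to $(3p+3)n$. As $p\to\infty$, we have $R\to\frac12\max\{3(n-1-a),\,3a-1\}<3n/4$.

Describe a workforce by its numbers of workers of skills $0,1,2,3$, and let
\[
\begin{aligned}
P&=(n-1-a,\,1,\,0,\,a), & Q&=(n-1-a,\,0,\,2,\,a-1),\\
Z&=(n-a,\,0,\,0,\,a), & Z'&=(n-a+1,\,0,\,0,\,a-1).
\end{aligned}
\]
At wages $q=(0,2,1,0)$, the cheapest workforces with total $3a+1$ are $P$ and $Q$, which cost $2$. The cheapest with total $3a$ is $Z$, which costs $0$. So a rigid firm demands $P$ or $Q$, and the flexible firm demands $P$, $Q$, or $Z$. The indifferent firm demands any workforce made of skills $0$ and $3$. Each of these workforces has an even number of workers of skill $2$, while $c_2$ is odd. Thus every assignment has output strictly below $\Phi(q)$, the sum of maximal profits and the wage bill.

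Now give $P$ to $2p+1$ rigid firms and $Q$ to the other $p$. Give the flexible firm an even lottery over $Q$ and $Z$, and the indifferent firm an even lottery over $Z$ and $Z'$. Expected hiring equals $(c_0,c_1,c_2,c_3)$ and each firm maximizes profit, so expected output is $\Phi(q)$. For each firm separately, draw actual workers uniformly at random subject to the required composition. Each worker is then drawn once in expectation.

Summing the core inequalities of these random coalitions and taking expectations shows that core payoffs must total at least $\Phi(q)$. No assignment produces that much, so the core is empty.
\end{proof}

\end{document}
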